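\documentclass{article}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}

\title{On Dominating and Improving Conditional Selective Procedures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goeman and Solari showed that every conditional selective testing procedure is matched or surpassed by an unconditional procedure on the whole universe of hypotheses. Their proof is one application of the tower property. We have not found a simpler one, and in that respect this paper falls short of its aim. We show instead that their choice of dominating procedure can be the only possible one, and we simplify the accompanying theory of strict improvement: their four general inadmissibility conditions follow from one inequality. For data splitting, we prove their conjecture on the false discovery rate for a class of procedures that includes Benjamini--Hochberg, provided all selected hypotheses can be rejected together. Two examples show that neither the conjecture nor its familywise counterpart holds for all data-splitting procedures.
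\end{abstract}

\section{Introduction}

A researcher who uses the data to decide which hypotheses to test must account for that decision. One way to do so is to control the error rate conditionally on the selection. This approach includes data splitting (Cox, 1975) and data carving (Fithian et al., 2014); see Neufeld et al.\ (2026) for a review.

Goeman and Solari (2024), henceforth GS, proposed to judge such methods by their final rejections only. Their main result, Observation 1, says that selecting and conditioning then never gain power. Their Propositions 1--4 give conditions under which power is actually lost. Their Proposition 5 asserts such a loss for data splitting under familywise error rate (FWER) control, and they conjecture the same for the false discovery rate (FDR). All our references to their statements are to the arXiv version.

The aim of this paper was a simpler proof of the main result. We do not achieve this: the known proof takes one line, and Section \ref{sec main} explains why we see nothing in it to remove. What we can simplify is the proof of Propositions 1--4, for which GS give four separate arguments. The constructions in Section \ref{sec conditions} are essentially theirs, and our contribution is a short common verification. The same reasoning leads to the results on data splitting in Sections \ref{sec split}--\ref{sec fdr}. No proof below uses a result of GS.

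\section{Conditional selective inference: the setting}

We use the framework of GS. Let $M$ be a model and $U \neq \emptyset$ a fixed, possibly infinite, universe of hypotheses. Write $T_\p$ for the hypotheses in $U$ that are true under $\p \in M$. Rejecting $V \subseteq U$ incurs an error $e_\p(V) \in [0,1]$, which is zero if $V \cap T_\p = \emptyset$. FWER corresponds to $e_\p(V) = 1\{V \cap T_\p \neq \emptyset\}$, and FDR to the false discovery proportion $f_\p(V) = |V \cap T_\p|/(|V| \vee 1)$. We fix $0 < \alpha < 1$. As in GS, external randomization is allowed and measurability is understood.

A \emph{conditional selective procedure} $U \to S \to R$ consists of random sets $R \subseteq S \subseteq U$ with $\E_\p[e_\p(R) \mid S] \leq \alpha$ for all $\p \in M$. No error is possible when $S$ contains no true hypothesis, so this requirement is equivalent to
\begin{equation} \label{eq cond}
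\E_\p[e_\p(R) \mid S] \leq \alpha\, 1\{S \cap T_\p \neq \emptyset\}.
\end{equation}

A \emph{uniform improvement} is a procedure $R'$ with $R' \supseteq R$ surely, $\E_\p[e_\p(R')] \leq \alpha$ for all $\p \in M$, and $\p(R' \neq R) > 0$ for some $\p \in M$. If one exists, the original procedure is \emph{inadmissible}. It is inadmissible \emph{as a selective procedure on $S'$} if we can also have $R' \subseteq S'$, and \emph{as a conditional procedure} if we can also have $\E_\p[e_\p(R') \mid S] \leq \alpha$.

\section{The main observation} \label{sec main}

\begin{observation}[Goeman and Solari] \label{obs main}
For every conditional selective procedure $U \to S \to R$ there is a procedure $U \to R'$ with $R' \supseteq R$ surely and $\E_\p[e_\p(R') \mid U] = \E_\p[e_\p(R')] \leq \alpha$ for all $\p \in M$.
\end{observation}

Indeed, $R' = R$ will do: take expectations in (\ref{eq cond}) and recall that $U$ is not random. This is the argument of GS. The averaging step also appears in Fithian et al.\ (2014, Proposition 3) and Neufeld et al.\ (2026, Proposition 3).

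The proof has two ingredients, and each is forced in a precise sense. First, no general construction can avoid $R' = R$. In Propositions \ref{prop fwer} and \ref{prop fdr} it is the only valid choice up to null sets, although $U$ is infinite and $|S| = 2$. Second, for FWER we have $e_\p(R) \leq e_\p(R')$ whenever $R \subseteq R'$. The conclusion of Observation \ref{obs main} is then equivalent to $\E_\p[e_\p(R)] \leq \alpha$. Every proof therefore establishes that conditional control implies unconditional control, and the known proof does nothing else.

\section{Inadmissibility conditions} \label{sec conditions}

For a strict improvement we need some unused $\alpha$. The following lemma spends it.

\begin{lemma} \label{lem coin}
Let $R \subseteq V \subseteq U$ be random sets, $\G$ a $\sigma$-field, and $0 < q \leq 1$. Suppose that for every $\p \in M$ there is a $\G$-measurable $g_\p \in [0,1]$ with
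\begin{equation} \label{eq budget}
e_\p(V) \leq e_\p(R) + g_\p \qquad \text{and} \qquad \E_\p[e_\p(R) \mid \G] \leq \alpha - q g_\p.
\end{equation}
Let $B$ be an external Bernoulli$(q)$ variable, and put $R' = V$ if $B = 1$ and $R' = R$ otherwise. Then $\E_\p[e_\p(R') \mid \G] \leq \alpha$ and $\p(R' \neq R) = q\,\p(V \neq R)$.
\end{lemma}

\begin{proof}
Take conditional expectations in $e_\p(R') \leq e_\p(R) + B g_\p$. The second claim holds because $B$ is independent of $(R,V)$.
\end{proof}

Parts (a)--(d) below are Propositions 1--4 of GS, in that order, with the non-degeneracy conditions written as they are used in their proofs.

\begin{proposition} \label{prop all}
Let $U \to S \to R$ be a conditional selective procedure.
\begin{enumerate}
\item[(a)] If $\p(S \cap T_\p = \emptyset) \geq \delta > 0$ for all $\p$, and $\p(R \neq S) > 0$ for some $\p$, it is inadmissible as a selective procedure on $S$.
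\item[(b)] If $\p(S = \emptyset) > 0$ for some $\p$, it is inadmissible as a conditional procedure, and as a selective procedure on every surely non-empty $S' \supseteq S$.
\item[(c)] If $\alpha' = \sup_{\p \in M} \E_\p[e_\p(R)] < \alpha$, and $\p(R \neq S) > 0$ for some $\p$, it is inadmissible as a selective procedure on $S$.
\item[(d)] If the error rate is FWER and $\p(R = S \neq U) > 0$ for some $\p$, it is inadmissible as a conditional procedure.
\end{enumerate}
\end{proposition}

\begin{proof}
For (c), apply Lemma \ref{lem coin} with $\G$ trivial, $V = S$, $g_\p = 1$ and $q = \alpha - \alpha'$. Part (a) is a special case, since (\ref{eq cond}) gives $\alpha' \leq \alpha(1-\delta)$.

For (b) and (d), take $\G = \sigma(S)$, $g_\p = 1\{S \cap T_\p = \emptyset\}$ and $q = \alpha$. The second inequality in (\ref{eq budget}) is then (\ref{eq cond}). Let $V = R$, except that in (b) $V = S'$ when $S = \emptyset$, and in (d) $V = U$ when $R = S$. In (b), the choice $S' = U$ is always available. The first inequality in (\ref{eq budget}) needs checking only where $V \neq R$ and $g_\p = 0$. In (b) this never happens. In (d) it means that $R = S$ contains a true hypothesis, so that $e_\p(R) = 1$.
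\end{proof}

In (c), GS assume that $\alpha'$ is below an averaged worst-case conditional error rate. That quantity is at most $\alpha$, so their assumption implies ours. In (a) the analyst need not know $\alpha'$, since $q = \alpha\delta$ also works. The four conditions thus describe two situations: $\alpha$ is left over on average, or it is left over whenever $S$ contains no true hypothesis.

\section{Data splitting} \label{sec split}

In data splitting the data consist of independent parts $X'$ and $X''$. A finite set $S$ is chosen from $X'$ and tested on $X''$. For FWER, GS suggested moving on to further hypotheses once all of $S$ has been rejected. This is serial gatekeeping (Westfall and Krishen, 2001), a case of sequential rejection (Goeman and Solari, 2010).

For FDR, moving on can enlarge an error that has already been made. The increase is at most $1 - e_\p(S)$, however, so (\ref{eq budget}) suggests the condition
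\begin{equation} \label{eq prop}
\E_\p[e_\p(R) \mid X'] \leq \alpha\, e_\p(S) \qquad \text{for all } \p \in M.
\end{equation}
For FWER this is just control given $X'$. For FDR it is the bound of Benjamini and Hochberg (1995): on $m$ independent $p$-values, of which the $m_0$ null ones are standard uniform, their procedure has FDR at most $\alpha m_0/m$. Under (\ref{eq prop}) we can replace the coin of Lemma \ref{lem coin} by any valid procedure.

\begin{proposition} \label{prop split}
Let the error rate be FWER or FDR, and let a data-splitting procedure satisfy (\ref{eq prop}). Let $Q \subseteq U \setminus S$ be a finite random set with $\E_\p[e_\p(Q) \mid X'] \leq \alpha$ for all $\p \in M$. Put $R' = S \cup Q$ if $R = S$, and $R' = R$ otherwise. Then $\E_\p[e_\p(R') \mid X'] \leq \alpha$ for all $\p \in M$. In particular, if $U$ is infinite and $\p(R = S) > 0$ for some $\p$, the procedure is inadmissible as a conditional procedure.
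\end{proposition}

\begin{proof}
We have $e_\p(S \cup Q) \leq e_\p(S) \vee e_\p(Q)$. This is clear for FWER, and $f_\p(S \cup Q)$ is a weighted average of $f_\p(S)$ and $f_\p(Q)$. Since $a \vee b \leq a + (1-a)b$ for $a,b \in [0,1]$,
\[
e_\p(R') \leq e_\p(R) + \{1 - e_\p(S)\}\, e_\p(Q)
\]
when $R = S$, and trivially also when $R \neq S$. Given $X'$, the right-hand side has expectation at most $\alpha e_\p(S) + \{1 - e_\p(S)\}\alpha = \alpha$.

For the last claim, fix an infinite sequence of distinct hypotheses in $U$, and let $H$ be the first one outside $S$. Take $Q = \{H\}$ with external probability $\alpha$, and $Q = \emptyset$ otherwise. Then $\p(R' \neq R) = \alpha\,\p(R = S)$.
\end{proof}

The dependence between $R$ and $Q$ is arbitrary. Moreover, $Q$ may itself be built in this way, so the result extends to any finite sequence of disjoint selected sets. Carrying unused $\alpha$ forward between families is a familiar idea for FWER (Dmitrienko et al., 2008). For FDR, the closest work we know is that of Lynch et al.\ (2017) on fixed sequences and of Ramdas et al.\ (2019) on directed acyclic graphs, both of which work with explicit critical values.

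Proposition \ref{prop split} assumes both $\p(R = S) > 0$ and (\ref{eq prop}). The next two examples show that neither assumption can simply be dropped.

\section{First example: an admissible procedure for FWER} \label{sec fwer}

Let $X_i', X_i'' \sim \mathcal{N}(\mu_i, 1)$, $i = 0, 1, \ldots$, all be independent, where $\mu$ ranges over the sequences with finitely many non-zero entries. Any two of the distributions $\p_\mu$ differ in finitely many normal factors, so all have the same null sets. This remains so with external randomization. Let $J$ be the first $i \geq 1$ with $X_i' > 0$, taking $J = 1$ if there is none.

Let $U$ consist of the hypotheses $H_i^-\colon \mu_i \leq 0$ and $H_i^+\colon \mu_i > 0$, for $i \geq 1$, and select $S = \{H_J^-, H_J^+\}$. Take $\alpha < 1/2$, and let $z > 0$ be the upper $\alpha$-quantile of the standard normal distribution. Reject $H_J^-$ if $X_J'' > z$, and $H_J^+$ if $X_J'' < -z$. Exactly one selected hypothesis is true, so FWER is controlled given $X'$. This is the usual partitioning argument (Finner and Strassburger, 2002).

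\begin{proposition} \label{prop fwer}
If $R' \supseteq R$ controls FWER unconditionally at level $\alpha$, then $R' = R$ almost surely under every $\p_\mu$.
\end{proposition}

\begin{proof}
For finite $I \subset \{1, 2, \ldots\}$, let $T_I = \{H_i^+\colon i \in I\} \cup \{H_i^-\colon i \notin I\}$. These are the true hypotheses when $\mu = \varepsilon 1_I$ with $\varepsilon > 0$. As $\varepsilon \downarrow 0$, this $\p_\mu$ converges to $\p_0$ in total variation. Therefore
\[
\p_0(R' \cap T_I \neq \emptyset) \leq \alpha = \p_0(R \cap T_I \neq \emptyset),
\]
where the equality holds because $T_I$ contains exactly one member of $S$. The event on the left contains the event on the right, so they differ by a null set. There are countably many $I$. Hence, almost surely, $R'$ misses every $T_I$ that $R$ misses.

It remains to show that each $H \notin R$ lies in some $T_I$ that $R$ misses. If $H \in S$, any $T_I$ containing $H$ will do. If $H \notin S$, choose $H' \in S \setminus R$, which exists because $|R| \leq 1$. Since $H$ and $H'$ concern different coordinates, some $T_I$ contains both, and it meets $S$ only in $H'$.
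\end{proof}

Here $U$ is infinite and $S$ is finite. Proposition 5 of GS, read as a claim about every such data-splitting procedure, therefore needs an extra condition, and $\p(R = S) > 0$ suffices. Its proof takes a largest attainable rejected set $W \neq S$ and, when $R = W$, adds a hypothesis with probability $\alpha$. Doing so here with $W = \{H_J^+\}$ raises the conditional FWER at $\mu = 0$ to $\alpha + \alpha^2$.

\section{Second example: an admissible procedure for FDR} \label{sec fdr}

Keep the model and the index $J$. Let $U$ now consist of $H_i\colon \mu_i \leq 0$, for $i \geq 0$, and select $S = \{H_0, H_J\}$. Only finitely many hypotheses are false, so we give infinite sets false discovery proportion 1.

Take $\alpha < 1/4$, and let $Z$ be standard normal. Choose $h > 0$ with $\Pr(|Z| \leq h) = 2\sqrt\alpha$, and then $c > 0$ with $\Pr(|Z - c| \leq h) = \sqrt\alpha$. Let $A = [c-h, c+h]$. The probability that $X_i'' \in A$ decreases in $|\mu_i - c|$. It is therefore at most $2\sqrt\alpha$ for every $\mu_i$, and at most $\sqrt\alpha$ under $H_i$.

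Put $R = S$ if both $X_0''$ and $X_J''$ lie in $A$, and $R = \emptyset$ otherwise. Given $X'$, the FDR is at most $\sqrt\alpha \cdot \sqrt\alpha = \alpha$ if both selected hypotheses are true. It is at most $\frac12 \cdot \sqrt\alpha \cdot 2\sqrt\alpha = \alpha$ if one is true, and zero if neither is.

\begin{proposition} \label{prop fdr}
If $R' \supseteq R$ controls FDR unconditionally at level $\alpha$, then $R' = R$ almost surely under every $\p_\mu$.
\end{proposition}

\begin{proof}
At $\mu = 0$ all hypotheses are true, so $\p_0(R' \neq \emptyset) \leq \alpha = \p_0(R \neq \emptyset)$. Hence $R' = R$ almost surely on $\{R = \emptyset\}$.

At $\mu = (c, 0, 0, \ldots)$ only $H_0$ is false, and $R$ has FDR exactly $\alpha$. On $\{R = S\}$ we have $f_\p(R) = 1/2$, while $f_\p(R') \geq 2/3$ if $R' \neq S$. The FDR of $R'$ is thus at least $\alpha + \frac16 \p_\mu(R = S \neq R')$. Hence $R' = R$ almost surely on $\{R = S\}$ as well. Both conclusions hold for every $\mu$, since the null sets are common.
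\end{proof}

The FDR conjecture of GS is therefore false in full generality. It fails even though the hypotheses are logically unrelated and $\p_\mu(R = S) > 0$ for every $\mu$.

\section{Discussion}

The proof of Observation \ref{obs main} by GS remains the simplest we know. Our simplification is a modest one and concerns their four conditions for strict improvement.

The two examples were built to exhaust $\alpha$ in just the right places, and we do not recommend them for practice. They also leave the practical message of GS intact. By Proposition \ref{prop split}, an analyst who has rejected every selected hypothesis may continue testing at level $\alpha$, whether the first set was tested with an FWER method or, under independence, with Benjamini--Hochberg.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Statist. Soc. B} 57, 289--300.
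\item Cox, D. R. (1975). A note on data-splitting for the evaluation of significance levels. \emph{Biometrika} 62, 441--444.
\item Dmitrienko, A., A. C. Tamhane, and B. L. Wiens (2008). General multistage gatekeeping procedures. \emph{Biometrical Journal} 50, 667--677.
\item Finner, H. and K. Strassburger (2002). The partitioning principle: a powerful tool in multiple decision theory. \emph{Ann. Statist.} 30, 1194--1213.
\item Fithian, W., D. Sun, and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597 (version of 2017).
\item Goeman, J. J. and A. Solari (2010). The sequential rejection principle of familywise error control. \emph{Ann. Statist.} 38, 3782--3810.
\item Goeman, J. J. and A. Solari (2024). On selection and conditioning in multiple testing and selective inference. \emph{Biometrika} 111, 393--416. arXiv:2207.13480.
\item Lynch, G., W. Guo, S. K. Sarkar, and H. Finner (2017). The control of the false discovery rate in fixed sequence multiple testing. \emph{Electron. J. Statist.} 11, 4649--4673.
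\item Neufeld, A., R. Perry, and D. Witten (2026). Inference conditional on selection: a review. arXiv:2604.09779.
\item Ramdas, A., J. Chen, M. J. Wainwright, and M. I. Jordan (2019). A sequential algorithm for false discovery rate control on directed acyclic graphs. \emph{Biometrika} 106, 69--86.
\item Westfall, P. H. and A. Krishen (2001). Optimally weighted, fixed sequence and gatekeeper multiple testing procedures. \emph{J. Statist. Plann. Inference} 99, 25--40.
\end{list}

\end{document}
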